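# A Fourth-Root Law for Sampled Strongly Pseudomonotone Equilibrium Problems with a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-step proximal algorithm of Lyashko and Semenov needs one function $F(y,\cdot)$ per iteration, while the extragradient method needs two. We determine what this economy costs when the bifunction is drawn at every iteration, independently and uniformly, from $m$ strongly pseudomonotone Lipschitz-type bifunctions with a common solution and condition number $\kappa$. For $\kappa\ge 28$ and $\varepsilon\le10^{-3}$, the dimension-free number of samples needed for relative mean square error $\varepsilon$ is $\Theta(\kappa\min\{m^{1/4},\kappa\}\ln(1/\varepsilon))$. With two functions per sample, $O(\kappa\ln(1/\varepsilon))$ samples suffice. A new proximal algorithm attains the fourth root. The lower bound covers all randomized methods and holds for affine problems of sufficiently high dimension. For sampling without replacement and $\kappa\ge24\sqrt m$, the answer is $\Theta(\kappa\sqrt m\ln(1/\varepsilon))$.

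**Keywords** Equilibrium problem • Variational inequality • Two-step proximal algorithm • Single-call method • Sampling • Lower complexity bound

## 1 Introduction

In what follows, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$, and $C\subseteq H$ is nonempty, closed and convex. Given bifunctions $F_1,\dots,F_m:C\times C\to\mathbb R$, we study the equilibrium problem [3]

$$\text{find } x\in C\ \text{ such that }\quad \frac1m\sum_{i=1}^mF_i(x,y)\ge0\quad\forall\,y\in C.\tag{1}$$

We call the function $F(y,\cdot)$ the *section* of a bifunction $F$ at $y$. For a variational inequality, $F(x,y)=(Ax,y-x)$, a section amounts to one value of the operator $A$.

The extragradient method [10, 18] needs two new sections per iteration. Building on Popov's method [17], Lyashko and Semenov [11] introduced the scheme

$$x_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_n,\qquad y_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_{n+1},$$

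and proved its weak convergence for a class of pseudomonotone Lipschitz-type bifunctions. They single out the use of one section as its advantage, and they propose stochastic variants as future work. We ask how far these two aims are compatible.

For variational inequalities there is a known gap. Suppose that all sampled operators are $L$-Lipschitz, $\mu$-strongly monotone and vanish at the solution, and put $\kappa=L/\mu$. The extragradient method, applied with the same sample in both steps, needs $O(\kappa\ln(1/\varepsilon))$ samples [7, 13]. For the stochastic Popov method [9], Choudhury, Gorbunov and Loizou [5] obtained $O(\kappa^2\ln(1/\varepsilon))$ and asked whether this rate can be improved. Variance reduction, which also uses full passes over the operators, gives $O((m+\sqrt m\,\kappa)\ln(1/\varepsilon))$ without a common solution [1].

The lower bounds in [8, 21] concern general finite sums under a mean-square Lipschitz condition. The lower bound under a strong growth condition in [16] uses samples that are switched off at random. These bounds do not decide the gap between one and two evaluations of a strongly monotone sample.

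We assume that $0<\mu\le L$ and that, for all $i$ and all $x,y,u\in C$:

(A1) $F_i(x,x)=0$;

(A2) $F_i(x,\cdot)$ is convex and lower semicontinuous on $C$;

(A3) $F_i(x,y)\le F_i(x,u)+F_i(u,y)+\frac L2\|x-u\|^2+\frac L2\|u-y\|^2$;

(A4) $F_i(z,y)\ge0$ and $F_i(y,z)\le-\mu\|y-z\|^2$, where $z\in C$ is a fixed point of $C$ independent of $i$.

Condition (A3) is Mastroeni's Lipschitz-type condition [12]. Condition (A4) holds for $\mu$-strongly pseudomonotone bifunctions with a common solution $z$, and it makes $z$ the only solution of (1). All four conditions hold for $F_i(x,y)=(A_ix,y-x)$ with operators as above.

A *one-section method* knows $C,m,L,\mu$ and a starting point $x^\circ\in C$. At time $t$ it is shown a label $i_t\in\{1,\dots,m\}$, chooses $y_t\in C$, and receives the whole section $F_{i_t}(y_t,\cdot)$. After $N$ samples it returns $\hat x$. Its rules may be randomized and are only required to be measurable. Memory and computation are unlimited. The labels are imposed from outside; a method free to choose them could work with $F_1$ alone.

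The *complexity* is the least $N$ such that, for every $H$, $C$ and $x^\circ$, some one-section method guarantees

$$\mathbb E\|\hat x-z\|^2\le\varepsilon\|x^\circ-z\|^2\tag{2}$$

for all families satisfying (A1)–(A4). We prove that, for independent uniform labels, $\kappa\ge28$ and $\varepsilon\le10^{-3}$, the complexity equals

$$\kappa\min\{m^{1/4},\kappa\}\ln(1/\varepsilon)\tag{3}$$

up to absolute constant factors. Thus, for $m\ge\kappa^4$, no variant of Popov's method improves the order $\kappa^2$ in [5]. For $1\ll m\ll\kappa^4$, both $\kappa^2$ and $\sqrt m\,\kappa$ can be improved.

We also treat *sampling without replacement*. Here the labels form a concatenation of permutations of $\{1,\dots,m\}$, generated independently of the problem and of the method's choices. This covers the cyclic order and random reshuffling.

## 2 The Algorithm

For a convex lower semicontinuous $g:C\to\mathbb R$ and $x\in H$, let $\operatorname{prox}_gx$ be the minimizer of $g+\frac12\|\cdot-x\|^2$ over $C$. The point $y=\operatorname{prox}_gx$ is characterized by the inequality [2]

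$$(x-y,u-y)\le g(u)-g(y)\quad\forall\,u\in C.\tag{4}$$

An extragradient correction requires a label to occur twice, and under independent sampling this takes about $\sqrt m$ samples. We spend the waiting time on short uncorrected steps. We then correct one of them, chosen at random, with a large weight.

For an integer $1\le\ell\le m$ put

$$\tau=\frac1{L\sqrt\ell},\qquad w_s=\sum_{j=1}^{\ell-s+1}(1+2\tau\mu)^{-j}\quad(1\le s\le\ell).$$

**Algorithm 1** (independent sampling). Let $\ell=\lfloor\sqrt m\rfloor$. Starting from $x^\circ$, repeat the following cycle. It receives a point $x_0$ and consumes $2\ell$ labels $j_1,\dots,j_{2\ell}$.

*Step 1.* For $s=1,\dots,\ell$ compute

$$x_s=\operatorname{prox}_{\tau F_{j_s}(x_{s-1},\cdot)}x_{s-1}.$$

*Step 2.* If $j_1,\dots,j_\ell$ are distinct, wait for the first of $j_{\ell+1},\dots,j_{2\ell}$ that equals some $j_s$ with $s\le\ell$. At that moment request the section at $x_s$. The output of the cycle is

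$$u_s=\operatorname{prox}_{w_s\tau F_{j_s}(x_s,\cdot)}\big(x_s+w_s(x_{s-1}-x_s)\big).\tag{5}$$

*Step 3.* If the first $\ell$ labels are not distinct, or none of them recurs, the output is $x_0$.

*Remark 1.* For $C=H$ and $F_i(x,y)=(A_ix,y-x)$ the formulas become

$$x_s=x_{s-1}-\tau A_{j_s}x_{s-1},\qquad u_s=x_s-w_s\tau\,(A_{j_s}x_s-A_{j_s}x_{s-1}).$$

This is Tseng's correction [19] multiplied by $w_s$. The idea of performing an operation rarely and with an enlarged step also appears, for a different purpose, in ProxSkip [14].

**Algorithm 2** (sampling without replacement). Let $\ell=m$. A cycle consumes two permutations. Perform Step 1 during the first. Then draw $s$ uniformly from $\{1,\dots,m\}$, wait for $j_s$ in the second permutation, and output the point (5).

## 3 Convergence Results

In the next two lemmas, $F$ is any one of the $F_i$, $x\in C$, $0<\tau\le1/L$, and $y=\operatorname{prox}_{\tau F(x,\cdot)}x$.

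**Lemma 1.** *For every $u\in C$,*

$$2(x-y,u-y)\le2\tau F(y,u)+\|x-y\|^2+\tau^2L^2\|u-y\|^2.\tag{6}$$

*Proof.* Put $t=\tau L$ and $u_t=y+t(u-y)\in C$. By (4) and (A3),

$$2t(x-y,u-y)\le2\tau\big(F(x,u_t)-F(x,y)\big)\le2\tau F(y,u_t)+t\|x-y\|^2+t^3\|u-y\|^2.$$

By (A1) and (A2), $F(y,u_t)\le tF(y,u)$. Divide by $t$. □

**Lemma 2.** *Let $0<w\le(\tau L)^{-2}$ and $u=\operatorname{prox}_{w\tau F(y,\cdot)}(y+w(x-y))$. Then*

$$\|u-z\|^2\le w\|x-z\|^2-\big(w(1+2\tau\mu)-1\big)\|y-z\|^2.\tag{7}$$

*Proof.* Write (4) for the point $u$, test it at $z$, and then use (6) and (A4):

$$\begin{aligned}2(y-u,z-u)&\le2w\tau F(y,z)+2w(x-y,y-z)+2w\big[(x-y,u-y)-\tau F(y,u)\big]\\&\le-2w\tau\mu\|y-z\|^2+2w(x-y,y-z)+w\|x-y\|^2+\|u-y\|^2.\end{aligned}$$

Now substitute the identities

$$2(y-u,z-u)=\|u-y\|^2+\|u-z\|^2-\|y-z\|^2,$$

$$2(x-y,y-z)=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2.\qquad\square$$

Consider one cycle. Fix $j_1,\dots,j_\ell$ and define $u_s$ by (5) for every $s$. We have $w_s\le\ell=(\tau L)^{-2}$ and $w_s(1+2\tau\mu)-1=w_{s+1}$, where $w_{\ell+1}=0$. Hence (7) reads

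$$\|u_s-z\|^2\le w_s\|x_{s-1}-z\|^2-w_{s+1}\|x_s-z\|^2.$$

Put $\beta=\tau\mu\ell=\sqrt\ell/\kappa$. Then

$$\frac{w_1}\ell=\frac{1-(1+2\tau\mu)^{-\ell}}{2\beta}\le\frac{1-e^{-2\beta}}{2\beta}\le\frac1{1+\beta},$$

where the last inequality is equivalent to $\tanh\beta\le\beta$. Summation over $s$ gives

$$\frac1\ell\sum_{s=1}^\ell\|u_s-z\|^2\le\frac{\|x_0-z\|^2}{1+\sqrt\ell/\kappa}.\tag{8}$$

In Algorithm 1 we have $\ell^2\le m\le3\ell^2$. The first $\ell$ labels are distinct with probability at least $1-\ell(\ell-1)/(2m)\ge1/2$. Given such labels, one of them recurs with probability

$$1-(1-\ell/m)^\ell\ge1-e^{-1/3}>1/4,$$

and the selected $s$ is then uniform by symmetry. If $m\le\kappa^4$, then $\beta\le1$. By (8), a cycle therefore multiplies the mean square error by at most

$$1-\frac{\beta}{8(1+\beta)}\le1-\frac{\sqrt\ell}{16\kappa}.$$

So $2\ell\lceil16\kappa\ell^{-1/2}\ln(1/\varepsilon)\rceil$ samples give (2).

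For larger $m$, corrections are unnecessary. Inequality (6) with $u=z$ and $\tau=\mu/L^2$ yields $(1+\kappa^{-2})\|y-z\|^2\le\|x-z\|^2$. Thus the classical scheme

$$x_t=\operatorname{prox}_{(\mu/L^2)F_{i_t}(x_{t-1},\cdot)}x_{t-1}\tag{9}$$

gives (2) after $\lceil2\kappa^2\ln(1/\varepsilon)\rceil$ samples, in any order.

For Algorithm 2, inequality (8) applies directly. If $m\le\kappa^2$, then $2m\lceil2\kappa m^{-1/2}\ln(1/\varepsilon)\rceil$ samples suffice. We have proved the following.

**Theorem 1.** *Let (A1)–(A4) hold and $0<\varepsilon\le1/e$.*

*(i) For independent uniform labels, (2) is attained with at most $34\,\kappa\min\{m^{1/4},\kappa\}\ln(1/\varepsilon)$ samples, by Algorithm 1 if $m\le\kappa^4$ and by (9) otherwise.*

*(ii) For sampling without replacement and $m\le\kappa^2$, Algorithm 2 attains (2) with at most $6\kappa\sqrt m\ln(1/\varepsilon)$ samples.*

*Remark 2.* If two sections of each sample are allowed, (8) with $\ell=1$ gives (2) with $O(\kappa\ln(1/\varepsilon))$ samples, for every $m$.

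## 4 Lower Bounds

We use three familiar tools: operators that reveal a chain of coordinates one at a time [15], random rotations [20], and Gaussian conditioning for adaptive matrix–vector queries [4]. In our main construction the chain is covered by skew-symmetric noise. This noise changes neither the solution nor the monotonicity constant, but it slows progress along the chain until a label is repeated.

Let $C=H=\mathbb R^d$ and $x^\circ=0$. The random data $\omega$ consist of the following independent objects:

- a uniformly distributed orthonormal system of $n$ vectors, called the frame;
- skew-symmetric matrices $W_1,\dots,W_m$ with independent $\mathcal N(0,1/d)$ entries above the diagonal.

Let $H_0$ be the span of the frame, $\Pi$ the orthogonal projection onto $H_0$, and $Q=I-\Pi$. We take $F_i(x,y)=(A_ix,y-x)$, where

$$A_ix=M_i(x-z),\qquad M_i=\theta I+R_i+B^{\mathsf T}W_iB.\tag{10}$$

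Here $\theta\in(0,1]$ and $z\in H_0$. The operators $R_i$ and $B-I$ act in $H_0$ and vanish on $H_0^\perp$. The coordinates of $z,R_i,B-I$ in the frame are nonrandom and will be specified later.

For now, fix the labels $i_1,\dots,i_N$ and a deterministic method. Let $y_1,\dots,y_N$ be its queries, $a_t=A_{i_t}y_t$ the answers, and $y_{N+1}=\hat x$. Define

$$K_0=\{0\},\qquad K_t'=K_{t-1}+\mathbb Ry_t,\qquad K_t=K_t'+\mathbb Ra_t,$$

$$S_t=\{s<t:i_s=i_t\},\qquad V_t=\operatorname{span}\{B(y_s-z):s\in S_t\}.$$

If $y_t\notin K_{t-1}$, let $\zeta_t$ be the normalized component of $y_t$ orthogonal to $K_{t-1}$. If $B(y_t-z)\notin V_t$, let $p_t$ be its normalized component orthogonal to $V_t$, and write

$$W_{i_t}p_t=v_t+\xi_t,\qquad v_t\in V_t,\quad\xi_t\perp V_t.$$

Otherwise set $p_t=0$.

Fix $\eta\in(0,1/2)$. We call a vector *fresh* for a subspace $K$ if its projection onto $K+H_0$ has norm at most $\eta$ and its distance from $K+H_0$ is at least $1/2$.

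**Lemma 3.** *Fix $n,m,N,\eta$. Let $\Omega$ be the event that:*

*(a) $\|W_i\|\le3$ for all $i$;*

*(b) $\zeta_t$ is fresh for $K_{t-1}$ whenever $t\le N+1$ and $y_t\notin K_{t-1}$;*

*(c) $\xi_t$ is fresh for $K_t'$ whenever $t\le N$ and $p_t\ne0$.*

*Then $\mathbb P(\Omega)\to1$ as $d\to\infty$, uniformly over methods and labels.*

*Proof.* (a) The matrix $W_i$ has the law of $(G-G^{\mathsf T})/\sqrt2$, where $G$ has independent $\mathcal N(0,1/d)$ entries. Apply the bound $\mathbb P(\|G\|>2+r)\le e^{-dr^2/2}$ from [6] with $r=0.1$.

(b) An orthogonal map $O$ acts on $\omega$ by rotating the frame and conjugating the matrices. This action preserves the law of $\omega$, and $A_i^{O\omega}(Oy)=OA_i^\omega y$. We claim that the law of $\omega$ given $a_1,\dots,a_t$ is invariant under all orthogonal maps fixing $K_t$ pointwise.

This is clear for $t=0$. Assume it for $t-1$ and condition on $a_1,\dots,a_{t-1}$, which determine $y_t$. Let $O$ be independent of $\omega$ and uniform on the group fixing $K_t'$ pointwise. Since $Oy_t=y_t$, the pair $(O\omega,Oa_t)$ has the same law as $(\omega,a_t)$. Given $\omega$ and $a=Oa_t$, the map $O$ is uniform on a coset of the subgroup that also fixes $a$. Hence the law of $O\omega$ given $a$ is invariant under this subgroup. This proves the claim.

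Given $a_1,\dots,a_{t-1}$, the vector $\zeta_t\in K_{t-1}^\perp$ is fixed. The subspace $(K_{t-1}+H_0)\cap K_{t-1}^\perp$ has dimension at most $n$, and by the claim its law is invariant under rotations of $K_{t-1}^\perp$. The expected squared norm of the projection of $\zeta_t$ onto it is therefore at most $n/(d-2N)$. Markov's inequality gives (b).

(c) Let $W$ be a Gaussian skew-symmetric matrix of the above type on a subspace $X$, and let $p\in X$ be a unit vector. Complete $p$ to an orthonormal basis of $X$. In this basis one sees that $Wp$ is centered Gaussian on $X\cap p^\perp$ with covariance $I/d$. It is independent of the compression of $W$ to $X\cap p^\perp$, which is again of the same type.

Let $\mathcal G_t$ be generated by the frame and the vectors $W_{i_s}p_s$, $s<t$. It determines $K_t'$ and $p_t$, and also $v_t$, by skew-symmetry. Apply the preceding observation inductively. Given $\mathcal G_t$, the compressions of the $W_i$ to $\{p_s:s<t,\ i_s=i\}^\perp$ are independent matrices of the same type.

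So, if $p_t\neq0$, then $\xi_t$ is conditionally centered Gaussian with covariance $I/d$ on a subspace of dimension at least $d-N$. Its norm tends to $1$ in probability. Its projection onto $K_t'+H_0$ has expected squared norm at most $(2N+n)/d$. This gives (c). □

The next lemma is deterministic. Let $|\cdot|$ be a seminorm with $|x|\le\Lambda\|\Pi x\|$ for all $x$. We call a subspace $K$ *$D$-flat* if

$$|x|^2\le D\|Qx\|^2\quad\forall\,x\in K.$$

**Lemma 4.** *Let $K$ be $D$-flat, $\xi$ fresh for $K$, and $h\in H_0$. Then $K+\mathbb R(\xi+h)$ is $D'$-flat with*

$$D'=D+4\big(|h|+\eta(\Lambda+\sqrt D)\big)^2.$$

*Proof.* Write $\xi=\xi'+u+h'$ with $\xi'\perp K+H_0$, $u\in K$ and $h'\in H_0$. Then $\|Qu\|\le\|u+h'\|\le\eta$. Therefore

$$|h'|\le|u+h'|+|u|\le\eta(\Lambda+\sqrt D).$$

Each element of the enlarged space has the form $x=u'+c(\xi'+h+h')$ with $u'\in K$ and $c\in\mathbb R$. Since $Qu'\in K+H_0$ and $\Pi\xi'=0$, we have

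$$\|Qx\|^2\ge\|Qu'\|^2+c^2/4,\qquad|x|\le\sqrt D\,\|Qu'\|+|c(h+h')|.$$

The Cauchy–Schwarz inequality completes the proof. □

We now specify the problem for independent sampling. Denote the frame by $g_0,\dots,g_{n-1}$. Let $Tg_k=g_{k+1}$ for $k<n-1$, and let $T$ vanish on $g_{n-1}$ and on $H_0^\perp$. For $q\in[1/2,1)$ put

$$B=I-qT,\qquad R_i=-\theta qT,\qquad z=\sum_{k<n}q^kg_k.$$

Then $Bz=g_0$ and $M_i=(\theta I+B^{\mathsf T}W_i)B$. On $\Omega$ we have

$$(M_ix,x)=\theta(Bx,x)\ge\theta(1-q)\|x\|^2,\qquad\|M_i\|\le14.\tag{11}$$

We use the seminorm $|x|^2=\sum_k4^k(x,g_k)^2$, with $\Lambda=2^n$. It satisfies $|Tx|\le2|x|$ and $|T^{\mathsf T}x|\le|x|/2$. Define an increasing sequence, depending only on the labels, by

$$D_0=1,\qquad D_t=(1+400\theta^2)D_{t-1}+8100\sum_{s\in S_t}D_{s-1}.\tag{12}$$

Choose $\eta$ so that $\eta(2\Lambda+\sqrt{2D_N})\le\theta/2$ for all $m^N$ label sequences.

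**Lemma 5.** *On $\Omega$, the space $K_t$ is $D_t$-flat for $t\le N$, and $K_t'$ is $2D_{t-1}$-flat for $1\le t\le N+1$.*

*Proof.* First let $K$ be any $D$-flat space with $D\ge1$. Let $p=B(x-\alpha z)$, where $x\in K$ and $\alpha\in\mathbb R$. Then $p-x=-qTx-\alpha g_0\in H_0$, so $Qx=Qp$ and $|x|\le\sqrt D\|p\|$. Also $\alpha=(x,g_0)-(p,g_0)$, so $|\alpha g_0|\le2\sqrt D\|p\|$. It follows that

$$|p-x|\le4\sqrt D\|p\|,\qquad|B^{\mathsf T}p-x|\le|p-x|+\tfrac12|p|\le7\sqrt D\|p\|.\tag{13}$$

We argue by induction, starting from $K_0=\{0\}$. Suppose that $K_{t-1}$ is $D_{t-1}$-flat. Either $K_t'=K_{t-1}$, or Lemma 4 applies with $\xi=\zeta_t$ and $h=0$. In both cases $K_t'$ is $(1+\theta^2)D_{t-1}$-flat, and hence $2D_{t-1}$-flat.

If $p_t=0$, then $a_t$ is a linear combination of the $a_s$, $s\in S_t$, and $K_t=K_t'$. Otherwise $K_t$ is spanned by $K_t'$ and the vector

$$(\theta I+B^{\mathsf T}W_{i_t})p_t=\theta p_t+B^{\mathsf T}v_t+B^{\mathsf T}\xi_t.\tag{14}$$

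We can write $p_t=B(x-\alpha z)$ with $x\in K_t'$. Similarly, $v_t=B(x'-\alpha'z)$ with $x'\in K_r'$, where $r=\max S_t$. If $S_t$ is empty, take $x'=0$ and omit the terms containing $r$ below.

Modulo $K_t'$, the vector (14) equals $\xi_t+h$, where

$$h=\theta(p_t-x)+(B^{\mathsf T}v_t-x')-qT^{\mathsf T}\xi_t\in H_0.$$

We have $\|p_t\|=1$, $\|v_t\|\le3$ and $|\xi_t|\le\Lambda\eta$. By (13) and the choice of $\eta$,

$$\begin{aligned}|h|+\eta\big(\Lambda+\sqrt{2D_{t-1}}\big)&\le4\theta\sqrt{2D_{t-1}}+21\sqrt{2D_{r-1}}+\theta/2\\&\le7\theta\sqrt{D_{t-1}}+30\sqrt{D_{r-1}}.\end{aligned}$$

By Lemma 4, $K_t$ is flat with constant $(1+393\theta^2)D_{t-1}+7200D_{r-1}\le D_t$. □

Now let the labels be independent and uniform. For $\kappa\ge28$ choose

$$\theta=\max\{m^{-1/4},28/\kappa\},\qquad q=1-\frac{14}{\kappa\theta}.$$

Multiplying all operators by $L/14$ does not change the information in the answers. By (11), it makes the operators $L$-Lipschitz and $\mu$-strongly monotone on $\Omega$.

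For $s<t$, the event $\{i_s=i_t\}$ has probability $1/m\le\theta^4$. It is independent of $i_1,\dots,i_{s-1}$, and hence of $D_{s-1}$. Therefore (12) gives

$$\mathbb ED_t\le(1+400\theta^2)\,\mathbb ED_{t-1}+8100\,\theta^4\sum_{s=1}^{t-1}\mathbb ED_{s-1}.$$

Since $400+8100/420<420$, induction yields $\mathbb ED_t\le(1+420\theta^2)^t$. This balance between the two terms is the source of the fourth root. By Markov's inequality, with probability at least $1/2$,

$$D_N\le2e^{420\theta^2N}.\tag{15}$$

Let $k$ be the least integer with $4^k\ge4e^{420\theta^2N}$, so that $k\le2+303\theta^2N$. Choose $n>k$ with $q^{2(n-k)}\le1/2$. Then choose $\eta$ as above, and finally $d$ so that $\mathbb P(\Omega)\ge1/2$ for all deterministic methods and all labels.

Let $\Pi_k$ be the projection onto the span of $g_k,\dots,g_{n-1}$. If $\Omega$ and (15) hold, Lemma 5 gives

$$\|\Pi_k\hat x\|\le2^{-k}|\hat x|\le\|Q\hat x\|=\|Q(\hat x-z)\|.$$

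Consequently,

$$\frac{q^k}{\sqrt2}\|z\|\le\|\Pi_kz\|\le\|\Pi_k(z-\hat x)\|+\|Q(\hat x-z)\|\le\sqrt2\,\|\hat x-z\|.\tag{16}$$

For a randomized method, apply this argument to each value of its random seed. The event that both $\Omega$ and (15) hold has probability at least $1/4$. By Fubini's theorem, there is a fixed $\omega$ with all $\|W_i\|\le3$ for which (16) holds with probability at least $1/4$ over the labels and the seed. For this $\omega$,

$$\mathbb E\|\hat x-z\|^2\ge q^{2k}\|z\|^2/16.$$

Since $q\ge1/2$, we have $\ln(1/q)\le2(1-q)$, and so $q^{2k}\ge2^{-4}\exp(-1212(1-q)\theta^2N)$. Together with Theorem 1(i), this establishes our main result.

**Theorem 2.** *Let $m,N\ge1$ and $\kappa\ge28$, and let the labels be independent and uniform. There is a dimension $d$ with the following property. For every one-section method on $C=\mathbb R^d$ started at $0$, there are affine, $L$-Lipschitz, $\mu$-strongly monotone operators $A_1,\dots,A_m$ with a common zero $z\neq0$ such that, after $N$ samples,*

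$$\mathbb E\|\hat x-z\|^2\ge2^{-8}\exp\Big(-\frac{17000\,N}{\kappa}\max\Big\{m^{-1/4},\frac{28}\kappa\Big\}\Big)\|z\|^2.$$

*Hence, for $0<\varepsilon\le10^{-3}$, the complexity under (A1)–(A4) equals (3) up to absolute constant factors.*

It remains to consider sampling without replacement. We use (10) with different data. Let $\kappa\ge24\sqrt m$ and put

$$\theta=m^{-1/2},\qquad q=1-12\sqrt m/\kappa,\qquad B=Q.$$

For a large integer $J>N/m+1$, let the frame consist of $g_0,\dots,g_J$ and of $f_{j,k}$ with $1\le j\le m$, $0\le k<J$. Define

$$f_k=\theta\sum_jf_{j,k},\qquad e_{i,k}=f_{i,k}-\theta f_k,\qquad b_k=g_{k+1}-qg_k,$$

$$U=\sum_{k<J}\big(qf_kg_k^{\mathsf T}+g_{k+1}f_k^{\mathsf T}\big),\qquad R_i=-\theta U+\sum_{k<J}\big(e_{i,k}b_k^{\mathsf T}-b_ke_{i,k}^{\mathsf T}\big),$$

$$z=\sum_{k\le J}q^kg_k+\sum_{k<J}q^{k+1}f_k.$$

The operator $U$ is a shift along the orthonormal system $g_0,f_0,g_1,f_1,\dots$, with weights alternating between $q$ and $1$. Thus $Uz=z-g_0$ and $(Ux,x)\le\frac{1+q}2\|x\|^2$. The sum in $R_i$ is skew-symmetric and has norm at most $4$. It annihilates $z$, because $b_k\perp z$ and $e_{i,k}\perp z$. Since $M_i$ preserves $H_0$ and $H_0^\perp$, on $\Omega$ we obtain

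$$M_iz=\theta g_0,\qquad\|R_i\|\le5,\qquad\|M_i\|\le6,\qquad(M_ix,x)\ge\frac{\theta(1-q)}2\|x\|^2=\frac6\kappa\|x\|^2.$$

Multiplication by $L/6$ gives the required constants.

A direct calculation, with out-of-range terms omitted and $\delta_{ij}$ the Kronecker symbol, shows that

$$R_ig_k=-qf_{i,k}+e_{i,k-1},\qquad R_if_{j,k}=-\delta_{ij}g_{k+1}+q(\delta_{ij}-\theta^2)g_k.\tag{17}$$

For $t=km+r$ with $0\le r<m$, let $Z_t$ be spanned by $g_0,\dots,g_k$, all $f_{j,k'}$ with $k'<k$, and the vectors $f_{i_s,k}$ with $km<s\le t$. These spaces increase with $t$. No label is repeated within a permutation, so (17) gives $R_{i_t}Z_{t-1}\subseteq Z_t$.

This time put

$$D_t=600^t,\qquad\Lambda=\sqrt{2D_N},\qquad\eta=\frac1{6\Lambda},\qquad|x|_t=\Lambda\operatorname{dist}(\Pi x,Z_t).$$

Then $|x|_t\le|x|_{t-1}$, $|R_{i_t}x|_t\le5|x|_{t-1}$ and $|g_0|_t=0$. We show by induction that, on $\Omega$, the space $K_t$ is $D_t$-flat for $|\cdot|_t$.

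As before, Lemma 4 shows that $K_t'$ is $2D_{t-1}$-flat for $|\cdot|_{t-1}$. Taking a suitable combination of the answers with label $i_t$, we see that $K_t$ is spanned by $K_t'$ and a vector

$$M_{i_t}(x-\alpha z)=\theta x+R_{i_t}x-\alpha\theta g_0+QW_{i_t}p_t,\qquad x\in K_t',\quad Qx=p_t.$$

If $p_t=0$, flatness forces $x\in Z_{t-1}$. The new vector then lies in $Z_t$ and does not affect flatness for $|\cdot|_t$.

Otherwise $v_t=Qx'$ for some $x'\in K_t'$. Modulo $K_t'$, the new vector equals $\xi_t+h$, where

$$h=R_{i_t}x-\alpha\theta g_0-\Pi x'-\Pi\xi_t\in H_0,\qquad|h|_t\le8\sqrt{2D_{t-1}}+\Lambda\eta.$$

Lemma 4 gives flatness with constant $(2+4\cdot12^2)D_{t-1}\le D_t$. This completes the induction.

One more application of Lemma 4 shows that $K_{N+1}'$ is $2D_N$-flat for $|\cdot|_N$. Hence $\operatorname{dist}(\Pi\hat x,Z_N)\le\|Q\hat x\|$, and as in (16),

$$\operatorname{dist}(z,Z_N)\le\sqrt2\,\|\hat x-z\|.$$

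Let $k=\lfloor N/m\rfloor+1$. The terms of $z$ with index at least $k$ are orthogonal to $Z_N$. For large $J$, their total squared norm is at least $q^{2k}\|z\|^2/2$. Moreover, $q^{2k}\ge\frac14\exp(-48N/(\kappa\sqrt m))$. Take $d$ with $\mathbb P(\Omega)\ge1/2$ and fix $\omega$ by Fubini's theorem. With Theorem 1(ii), we arrive at the following.

**Theorem 3.** *Let the sampling be without replacement and $\kappa\ge24\sqrt m$. Then the first assertion of Theorem 2 holds with the bound*

$$\mathbb E\|\hat x-z\|^2\ge2^{-5}\exp\Big(-\frac{48N}{\kappa\sqrt m}\Big)\|z\|^2.$$

*Hence, for $0<\varepsilon\le10^{-3}$, the complexity under (A1)–(A4) equals $\kappa\sqrt m\ln(1/\varepsilon)$ up to absolute constant factors.*

*Remark 3.* The flatness estimates were proved for each fixed label sequence and an arbitrary method. Both lower bounds therefore remain valid when the method is told all the labels in advance.

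## 5 Conclusion and Future Work

The economy of one section per iteration has a price once the bifunction is sampled. Consider problems satisfying (A1)–(A4), in unrestricted dimension and in the parameter ranges of Theorems 2 and 3. Relative to the bound $\kappa\ln(1/\varepsilon)$ available with two sections per sample, the number of samples grows by a factor of order $\min\{m^{1/4},\kappa\}$ under independent uniform sampling. Without replacement, the factor is of order $\sqrt m$. The difference comes from the early repetitions of a label, which Algorithm 1 exploits.

We have not determined the complexity for nonuniform sampling, or the smallest dimension in which the lower bounds hold. It would also be useful to know how the enlarged correction (5) behaves when the sampled problems have only an approximate common solution.
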